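\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\SR}{\mathtt{SR}}
\newcommand{\ME}{\mathtt{ME}}
\newcommand{\KR}{\mathtt{KR}}

\title{\bf Estimating the number of factors from ranks when strong and weak factors coexist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
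We estimate a fixed number of factors from the column ranks of a data matrix whose dimension and sample size grow proportionally. The rows are i.i.d., the variables are independent given the factors, and each depends on a linear combination of the factors through an unknown stochastically increasing law. In this model, counting the spikes of the Spearman correlation matrix can fail when a factor is strong. We replace the eigenvalues by distances from the matrix of ranks to matrices of low monotone rank. Suppose that the factors have a density, the loadings are bounded, and the mean ranks have slopes locally bounded below. Then the resulting estimator is consistent once the strength of the weakest factor exceeds a constant, whatever the other strengths are. This order is optimal even for Gaussian data observed on the original scale. No moment or smoothness condition is needed, but we know no efficient way to compute this estimator. For smooth links, a bounded factor density and delocalized loadings, we give a polynomial-time estimator that is consistent whenever the weakest strength exceeds a prescribed sequence, which may diverge arbitrarily slowly.
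\end{abstract}

\section{Introduction}

A factor model explains the dependence among many variables by a few latent ones, and its user must first decide how many there are. With heavy-tailed data it is natural to base this decision on ranks. Ranks are unchanged by increasing transformations of the variables, so the basic model for a rank method is
\begin{equation}\label{eq:model}
y_{ij}=h_j\bigl(b_j^\top f_i+\psi_je_{ij}\bigr),\qquad i\in[n],\ j\in[p].
\end{equation}
Here $f_i\in\R^K$ are the factors, $b_j^\top$ are the rows of the $p\times K$ loading matrix $B$, $e_{ij}$ are the errors, $\psi_j>0$ are their scales, and $h_j$ are unknown strictly increasing functions. We call the eigenvalues $\theta_1\ge\dots\ge\theta_K$ of $B^\top B$ the \emph{strengths} of the factors. A factor is strong if its strength has order $p$, and weak if it has order one. Our aim is to estimate $K$ from the ranks, with no moment conditions and no relation imposed among the strengths.

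For the linear model, the methods of \citet{BN} and \citet{AH} are designed for strong factors, while those of \citet{On} and \citet{FGZ} also reach weaker ones. All of them require moments. Robust alternatives use the multivariate Kendall's tau matrix \citep{YHZ}, quantile regression \citep{CDG} or sample splitting \citep{CYC}. These work on the original scale of the data. \citet{CL} treat nonlinear factor models with a known link.

Our starting point is the work of \citet{QLY}. They study the Spearman correlation matrix when $B^\top B=I_K$ and the factors and errors are scale mixtures of normals. They describe a phase transition for its leading eigenvalues and estimate the number of significant factors by locating the last spike. \citet{Jha} calibrates the same eigenvalues by permutation, and \citet{KA} obtain a phase transition for normal scores under a Gaussian copula. The analysis of \citet{QLY} uses loadings of order $p^{-1/2}$, for which ranking acts almost linearly on the signal. Economic panels, however, commonly contain strong factors alongside weak ones. Ranking acts nonlinearly on a strong factor, and the nonlinearity produces further spikes. This is a version of the ``difficulty factors'' of psychometrics \citep{MA}. The extra spikes can have order $p$, far above that of a true weak factor, so raising the threshold does not solve the problem.

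Several authors have studied low-dimensional structure behind unknown nonlinearities. The monotone rank of a matrix is discussed by \citet{Li}, and \citet{WI} estimate a latent dimension from orderings by topological methods. Their theory concerns noiseless measurements. \citet{GBW} estimate a low-rank matrix observed through one unknown monotone link, and \citet{Fe} estimates nonlinear factor models by local principal components. To our knowledge, no earlier result counts a factor of bounded strength in the presence of strong factors and unknown links. Such a factor typically moves each observation by order $p^{-1/2}$, whereas the noise and the unknown nonlinearity have order one.

This paper makes two contributions. First, we define \emph{monotone eigenvalues} of the matrix of ranks and show that they have no spurious spikes and miss no factor above a constant strength (Theorem \ref{thm:main}). Counting them is consistent at the optimal order of $\theta_K$ (Theorem \ref{thm:ME}). The result covers \eqref{eq:model} as well as discrete data. It requires conditionally independent variables, a factor density, bounded loadings and a lower bound on the slopes of the mean ranks. Its proof rests on two theorems of discrete geometry. Second, when in addition the links are smooth, the factor density is bounded and the loadings are delocalized, we give a polynomial-time estimator that needs only a prescribed, arbitrarily slow divergence of $\theta_K$ (Theorem \ref{thm:KR}). Our thresholds are optimal in order only, and we do not identify a sharp constant.

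We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, the maximum norm of a vector is $|\cdot|_\infty$, and the spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $i$-th row of a matrix $M$, written as a column, is $M_i$, and $\lambda_k(\cdot)$ is the $k$-th largest eigenvalue. The letter $C$ denotes a positive constant that does not depend on $n$ or $p$ and may differ between occurrences. The number $K\ge1$ is fixed.

Section \ref{sec:main} states the results, Section \ref{sec:disc} discusses their limits, and Section \ref{sec:proof} contains the proofs.

\section{Main results}\label{sec:main}

\subsection{Spearman correlation matrix}

Let $R$ be the $n\times p$ matrix of centered and scaled mid-ranks,
\[
R_{ij}=\frac1n\sum_{\ell=1}^n\sign(y_{ij}-y_{\ell j})\in[-1,1].
\]
For continuous data the Spearman sample correlation matrix is $\rho_n=3n(n^2-1)^{-1}R^\top R$. With $\lambda_k=\lambda_k(\rho_n)$, the estimator $\widehat K_{\SR}$ of \citet{QLY} maximizes $d_{k+1}/d_k$ over $1\le k\le K_{\max}$, where
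\[
d_k=\frac1{p-k}\sum_{\ell>k}(\lambda_k-\lambda_\ell)^{-2}.
\]
Once strong factors are allowed, even the population Spearman matrix does not determine $K$.

\begin{proposition}\label{prop:fail}
There are a one-factor model and a two-factor model with the same population Spearman correlation matrix for every $p$. Both are linear, with standard normal errors, factors that are scale mixtures of normals, bounded loadings, and all strengths of order $p$. In the one-factor model, if $p/n\to c\in(0,\infty)$, then $\lambda_2(\rho_n)\ge p/C$ with probability tending to one, and $\Prob(\widehat K_{\SR}=1)\to0$ for every $K_{\max}\ge2$.
\end{proposition}

These models lie outside the assumptions of \citet{QLY}. The proposition also shows that counting the Spearman eigenvalues above a threshold of size $o_P(p)$, such as a permutation threshold, is not consistent without an upper restriction on the strengths.

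To find a replacement, recall the Eckart--Young formula
\[
\lambda_k(R^\top R/n)=\frac1n\min\bigl\{\|R-M'\|^2:\operatorname{rank}(M')\le k-1\bigr\}.
\]
We change the notion of rank in this formula.

\begin{definition}[Monotone eigenvalues]
For $d\ge0$, let $\cM_d$ be the set of $n\times p$ matrices with entries $M'_{ij}=\phi_j(a_j^\top x_i)$, where $x_i,a_j\in\R^d$ and the functions $\phi_j:\R\to[-1,1]$ are nondecreasing. The $k$-th \emph{monotone eigenvalue} of the data is
\[
\mu_k=\frac1n\inf\bigl\{\|R-M'\|^2:M'\in\cM_{k-1}\bigr\}.
\]
\end{definition}

Thus $\cM_d$ consists of the matrices with entries in $[-1,1]$ and monotone rank at most $d$. Clearly $\mu_1\ge\mu_2\ge\dots\ge\mu_{p+1}=0$.

\subsection{Spike theory for monotone eigenvalues}

We use the following assumptions. The loadings and conditional laws may depend on $n$ and $p$, but the constants in the assumptions may not.

\begin{assumption}\label{as:np}
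As $n\to\infty$, $p/n\to c\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:model}
The pairs $(f_i,y_i)$ are i.i.d., and $f_i$ has a fixed law with a Lebesgue density on $\R^K$. Given $f_i$, the variables $y_{i1},\dots,y_{ip}$ are independent, and $y_{ij}$ has law $Q_j(\cdot\mid b_j^\top f_i)$, where $Q_j(\cdot\mid t)$ is stochastically nondecreasing in $t\in\R$.
\end{assumption}

\begin{assumption}\label{as:load}
$\max_j|b_j|\le L$ for a constant $L$.
\end{assumption}

Let $\Gamma_j(t,t')=\E\sign(Y-Y')$, where $Y\sim Q_j(\cdot\mid t)$ and $Y'\sim Q_j(\cdot\mid t')$ are independent. The \emph{link} of variable $j$ is its mean rank function
\[
\kappa_j(t)=\E\,\Gamma_j(t,b_j^\top f_1).
\]
It is nondecreasing and takes values in $[-1,1]$.

\begin{assumption}\label{as:slope}
For every $A>0$ there is $\alpha(A)>0$ such that $\kappa_j(t')-\kappa_j(t)\ge\alpha(A)(t'-t)$ for all $j$ and all $-A\le t\le t'\le A$.
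\end{assumption}

Assumption \ref{as:load} allows dense or sparse loadings and any strengths up to order $p$. Assumption \ref{as:slope} fixes the scale on which loadings are measured. Without a condition of this kind the data need not depend on the factors at all.

Consider \eqref{eq:model} with $\psi_j$ bounded away from zero and infinity, and with i.i.d.\ errors that are independent of the factors and have distribution function $G$. Then
\begin{equation}\label{eq:link}
\kappa_j(t)=2\,\E\,G\bigl\{(t-b_j^\top f_1)/\psi_j+e_{1j}\bigr\}-1 .
\end{equation}
Under Assumption \ref{as:load}, Assumption \ref{as:slope} therefore holds whenever the error density is bounded below on compact sets. This includes every scale mixture of normals. For binary data with success probability $\pi_j(t)$, the link is $\pi_j(t)$ minus a constant, so logistic and probit models with bounded intercepts are also covered.

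\begin{theorem}[Spikes of the monotone eigenvalues]\label{thm:main}
Let $n\ge2$ and $p\ge K$.
\begin{description}
\item[(a)] Under Assumption \ref{as:model}, with probability at least $1-e^{-(n+p)/2}$,
\[
\mu_{K+1}\le100\,(1+p/n).
\]
\item[(b)] Under Assumptions \ref{as:model}--\ref{as:slope}, there is a constant $C_0$, depending only on $K$, $L$, $\alpha(\cdot)$ and the law of $f_1$, such that with probability at least $1-C_0\,p\,e^{-\sqrt n/C_0}$,
\[
\mu_k\ge\theta_k/C_0-C_0\,(1+p/n)\qquad\text{for all }k\in[K].
\]
\end{description}
\end{theorem}

\begin{remark}
The order in (b) is exact under mild conditions. Suppose that Assumption \ref{as:np} also holds, the links are uniformly Lipschitz, and $\E|f_1|^2<\infty$. Let $\Pi$ project onto the first $k-1$ right singular vectors of $B$. The matrix with entries $\kappa_j(b_j^\top\Pi f_i)$ lies in $\cM_{k-1}$, and its expected squared Frobenius distance from the matrix with entries $\kappa_j(b_j^\top f_i)$ is at most $Cn\theta_k$. By Lemma \ref{lem:rank}(b), $\mu_k=O_P(1+\theta_k)$.
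\end{remark}

\begin{remark}
Part (b) is the main difficulty. A competitor in $\cM_{k-1}$ may move all the factor values, change all the loadings, and use $p$ arbitrary monotone functions. We show that for each competitor there are $k$ large blocks of columns whose weighted averages, after sign changes, can never increase together. For the true model these averages do increase together along some direction, at a rate of order $\sqrt{\theta_k/p}$. A good fit would therefore force half of the $f_i$ into a thin set. A discrepancy bound shows that the relevant sets have complexity $o(n)$, even at resolution $n^{-1/2}$, and this rules out such a fit with no logarithmic loss.
\end{remark}

\subsection{Estimation of the number of factors}

Define the monotone eigenvalue estimator
\[
\widehat K_{\ME}=\min\bigl\{d\ge0:\ \mu_{d+1}\le100\,(1+p/n)\bigr\}.
\]
It depends only on the ranks and needs neither a tuning parameter nor an upper bound on $K$.

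\begin{theorem}[Consistency of $\widehat K_{\ME}$]\label{thm:ME}
Under Assumptions \ref{as:np}--\ref{as:slope}, there is a constant $\theta_*$, depending only on $c$, $K$, $L$, $\alpha(\cdot)$ and the law of $f_1$, such that $\theta_K\ge\theta_*$ for all large $n$ implies
\[
\lim_{n\to\infty}\Prob(\widehat K_{\ME}=K)=1 .
\]
\end{theorem}

\begin{remark}[Optimality of the order]
No estimator is consistent at every positive constant strength, even if it sees raw data from a Gaussian linear model. This is known \citep{OMH,PWBM}, and we recall the argument. Let the first $K-1$ factors have arbitrary strengths and zero loadings on the last $q=\lfloor p/2\rfloor$ variables. On those variables, compare standard normal noise with an additional factor having loadings $\sqrt\theta\,u$, where $u$ is uniform on $\{\pm q^{-1/2}\}^q$. For small $\theta$, the likelihood ratio has second moment
\[
\E\bigl\{1-\theta^2(u^\top u')^2\bigr\}^{-n/2}\le\E\,e^{n\theta^2(u^\top u')^2}\le(1-2n\theta^2/q)^{-1/2},
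\]
where $u'$ is an independent copy of $u$. For a small constant $\theta$ this is close to one, so the two error probabilities of any test add up to nearly one.
\end{remark}

Computing $\mu_k$ is a nonconvex problem. Under the next assumption it can be avoided. Put $s=\lfloor K/2\rfloor+2$.

\begin{assumption}\label{as:smooth}
The density of $f_1$ is bounded. The matrix $B$ has rank $K$, and $b_j^\top(B^\top B)^{-1}b_j\le L^2/p$ for all $j$. The links are $s$ times continuously differentiable, and these derivatives are bounded on each compact interval, uniformly in $j$ and $n$.
\end{assumption}

The condition on $B$ is the delocalization condition of \citet{QLY}, written in a form that does not involve the strengths. By \eqref{eq:link}, the smoothness condition holds for normal errors and for Student's $t$ errors with any degrees of freedom, whatever the $h_j$ are.

Choose $\tau=\tau_n>1$ and put $r=1/\log\tau$. The kernel ridge estimator $\widehat K_{\KR}$ is computed as follows.

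\begin{enumerate}
\item Select the rows that resemble the first one:
\[
\cI=\Bigl\{i\ge2:\ \max_{\ell\ne1,i}\bigl|(R_i-R_1)^\top R_\ell\bigr|\le r^2p\Bigr\}.
\]
If $\cI$ is empty, return $0$. Otherwise let $\bar R$ be the mean of these rows, and let $X$ have rows $x_i=(R_i-\bar R)/(r\sqrt p)$, $i\in\cI$. Set $k=0$.

\item Given orthonormal vectors $v_1,\dots,v_k\in\R^p$, put $u_i=(v_1^\top x_i,\dots,v_k^\top x_i)$, with $u_i=0$ if $k=0$. Let $P_k=I-\sum_{l\le k}v_lv_l^\top$, and define
\[
G_k=\Bigl((1+|u_i-u_\ell|)\,e^{-|u_i-u_\ell|}\Bigr)_{i,\ell\in\cI},\qquad
T_k(t)=P_kX^\top(G_k+tI)^{-1}XP_k .
\]

\item If $\lambda_1(T_k(\tau))<1$, return $k$. Otherwise let $t$ be the largest element of $\{\tau,2\tau,4\tau,\dots\}$ with $\lambda_1(T_k(t))\ge1$. Let $v_{k+1}$ be a leading unit eigenvector of $T_k(t)$, increase $k$ by one, and return to step 2.
\end{enumerate}

There are at most $p+1$ stages. Since $\|X\|^2\le n/r^2$, each stage needs $O(\log n)$ matrix inversions and symmetric eigenvalue computations. The procedure thus runs in polynomial time, with an exponent that does not depend on $K$.

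\begin{theorem}[Consistency of $\widehat K_{\KR}$]\label{thm:KR}
Under Assumptions \ref{as:np}--\ref{as:smooth}, if $\tau_n\to\infty$ and $\theta_K\ge\tau_n^2$, then
\[
\lim_{n\to\infty}\Prob(\widehat K_{\KR}=K)=1 .
\]
\end{theorem}

\begin{remark}
The distance in step 1 is due to \citet{ZLZ}, and \citet{Fe} uses it to localize nonlinear factor models. The idea of ignoring components that are predictable from earlier ones appears in \citet{BM} and \citet{DTCK}. The feature on which our proof depends is the choice of $t$ in step 3. It puts the leading eigenvalue between one and two. At that scale every direction created by curvature has a small quadratic form, however unequal the strengths are.
\end{remark}

\section{Discussions}\label{sec:disc}

Under Assumptions \ref{as:np}--\ref{as:slope}, heavy tails, unknown monotone links and strong factors together change the strength needed to count factors by at most a constant. The Spearman spectrum can give the wrong count in this setting, but the ranks contain enough information to give the right one.

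Several questions remain. We have not optimized the constants, and the number $100$ is conservative. When all factors are weak, the phase transition of \citet{QLY} is more precise than Theorem \ref{thm:main}. Theorem \ref{thm:KR} is asymptotic, and we have not studied the numerical performance of $\widehat K_{\KR}$ or the practical choice of $\tau$. We do not know whether the optimal order can be reached in polynomial time without Assumption \ref{as:smooth}. Serial dependence, conditionally dependent variables and a growing number of factors are not covered.

\section{Proofs of the main results}\label{sec:proof}

\subsection{Some technical lemmas}

Define the empirical links and two signal matrices by
\[
\widehat\kappa_j(t)=\frac1n\sum_{\ell=1}^n\Gamma_j(t,b_j^\top f_\ell),\qquad
\widehat M_{ij}=\widehat\kappa_j(b_j^\top f_i),\qquad M_{ij}=\kappa_j(b_j^\top f_i).
\]
The function $\Gamma_j$ is nondecreasing in its first argument, and $\Gamma_j(t,t)=0$. Hence $\widehat M\in\cM_K$ and $\widehat M=\E(R\mid f_1,\dots,f_n)$.

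\begin{lemma}\label{lem:rank}
Let Assumption \ref{as:model} hold.
\begin{description}
\item[(a)] $\Prob\bigl(\|R-\widehat M\|>10\sqrt{n+p}\bigr)\le e^{-(n+p)/2}$.
\item[(b)] Under Assumption \ref{as:np}, $\|R-M\|=O_P(\sqrt n)$ and
\[
\max_{i\ne\ell}|R_i^\top R_\ell-M_i^\top M_\ell|=O_P(\sqrt{n\log n}).
\]
\item[(c)] Under Assumption \ref{as:slope}, for each $A>0$, with probability at least $1-Cpe^{-\sqrt n/C}$,
\[
\widehat\kappa_j(t')-\widehat\kappa_j(t)\ge\tfrac12\alpha(A)\,(t'-t-2n^{-1/2})\qquad(j\in[p],\ -A\le t\le t'\le A).
\]
\end{description}
\end{lemma}

\begin{proof}
(a) Condition on the factors, and fix unit vectors $u\in\R^n$ and $v\in\R^p$. Changing $y_{ij}$ changes $R_{ij}$ by at most $2$ and every other entry of column $j$ by at most $2/n$. It therefore changes $u^\top Rv$ by at most $2|v_j|(|u_i|+n^{-1/2})$. The squares of these bounds add up to at most $16$, so McDiarmid's inequality gives $\Prob\{u^\top(R-\widehat M)v>t\}\le e^{-t^2/8}$. The spectral norm is at most twice the maximum over a pair of $1/4$-nets, which contains at most $9^{n+p}$ pairs $(u,v)$. Take $t=5\sqrt{n+p}$.

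(b) Given $f_i$, the variable $n(\widehat M_{ij}-M_{ij})$ is $-M_{ij}$ plus a sum of $n-1$ independent centered variables of variance at most one. Thus $\E\|\widehat M-M\|_F^2\le p$, and the first claim follows from (a).

Let $\widetilde R_{ij}=\E\{\sign(y_{ij}-y_{\ell j})\mid y_{ij}\}$, where $\ell\ne i$. Hoeffding's inequality gives $\max_{i,j}|R_{ij}-\widetilde R_{ij}|=O_P(\sqrt{\log n/n})$. Given the factors, and for $i\ne\ell$, the products $\widetilde R_{ij}\widetilde R_{\ell j}$ are independent over $j$, bounded by one, and have means $M_{ij}M_{\ell j}$. A second use of Hoeffding's inequality proves the second claim.

(c) Consider the cells of the grid $n^{-1/2}\mathbb Z$ that lie in $[-A,A]$. The increment of $\widehat\kappa_j$ over a cell is an average of $n$ i.i.d.\ variables in $[0,2]$ with mean at least $\alpha(A)n^{-1/2}$. By Chernoff's bound, it is less than half its mean with probability at most $\exp\{-\alpha(A)\sqrt n/16\}$. Take a union bound over $j$ and the cells. The claim follows by monotonicity, since $[t,t']$ contains at least $\sqrt n(t'-t)-2$ cells.
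\end{proof}

The next lemma finds blocks of true loadings on which every sign pattern can be realized.

\begin{lemma}\label{lem:blocks}
Let $V$ be a $p\times k$ matrix with orthonormal columns, and let $\nu$ be the measure on $[p]$ with $\nu(\{j\})=|V_j|^2$. There are a constant $C$, depending only on $k$, and sets $E_1,\dots,E_k\subset[p]$ with $\nu(E_l)\ge1/C$ such that the following holds. For each $\sigma\in\{\pm1\}^k$ there is $h\in\R^k$ with $0<|h|\le C$ and
\[
\sigma_lV_j^\top h\ge|V_j|/2\qquad(l\in[k],\ j\in E_l).
\]
\end{lemma}

\begin{proof}
Discard the zero rows. Put $H=(2k)^{k/2}k^{k/2}$, and split the unit sphere into $m=m(k)$ pieces of diameter at most $1/(2H)$. Suppose that unit vectors $\omega_1,\dots,\omega_{l-1}$ have been chosen, and let $u$ be a unit vector orthogonal to them. Since $\sum_j(V_j^\top u)^2=1$ and $\sum_j|V_j|^2=k$, the indices with $(V_j^\top u)^2\ge|V_j|^2/(2k)$ have $\nu$-measure at least $1/2$. Among them choose a set $E_l$ of measure at least $1/(2m)$ whose directions $V_j/|V_j|$ lie in one piece. Let $\omega_l$ be one of these directions.

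The matrix with rows $\omega_1,\dots,\omega_k$ has absolute determinant at least $(2k)^{-k/2}$ and norm at most $\sqrt k$. Its least singular value is therefore at least $\sqrt k/H$. The solution of $\omega_l^\top h=\sigma_l$, $l\in[k]$, has $|h|\le H$. For $j\in E_l$ we obtain $\sigma_lV_j^\top h/|V_j|\ge1-H/(2H)$.
\end{proof}

For loadings of lower dimension, some sign pattern is impossible on large sub-blocks. We deduce this from the \emph{same-type lemma} of \citet{BV}, which states the following. Let $X_0,\dots,X_k$ be disjoint finite sets in $\R^d$ whose union is in general position. Then there are subsets $Y_l\subset X_l$ with $\#Y_l\ge\#X_l/C(d,k)$ such that, for any $d+1$ of the indices, all simplices with one vertex in each of the corresponding $Y_l$ have the same orientation.

\begin{lemma}\label{lem:same}
Let $a_1,\dots,a_p\in\R^{k-1}$, let $\nu$ be a finite measure on $[p]$, and let $E_1,\dots,E_k\subset[p]$ have positive measure. There are sets $J_l\subset E_l$ with $\nu(J_l)\ge\nu(E_l)/C$, where $C$ depends only on $k$, and signs $\sigma_1,\dots,\sigma_k$ with the following property. For every $x\in\R^{k-1}$ there is $l\in[k]$ such that $\sigma_la_j^\top x\le0$ for all $j\in J_l$.
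\end{lemma}

\begin{proof}
The case $k=1$ is trivial. If $k=2$, choose subsets of at least half the measure, and signs, such that $\sigma_1a_j\ge0$ on $J_1$ and $\sigma_2a_j\le0$ on $J_2$.

Let $k\ge3$ and fix an integer $m\ge1$. Put $X_0=\{0\}$. For each $j\in E_l$, put into $X_l$ exactly $\lceil m\nu(\{j\})\rceil$ points within distance $1/m$ of $a_j$, keeping all points distinct and in general position. Apply the same-type lemma in $\R^{k-1}$. Necessarily $Y_0=\{0\}$. For $y_l\in Y_l$, the minors
\[
\beta_l=(-1)^l\det(y_1,\dots,y_{l-1},y_{l+1},\dots,y_k)
\]
are therefore nonzero, and their signs $\sigma_l$ do not depend on the choice of the $y_l$. Since $\sum_l\beta_ly_l=0$, no $x$ satisfies $\sigma_ly_l^\top x>0$ for all $l$.

Let $J_l$ consist of the indices that have a point in $Y_l$. Then $\nu(J_l)\ge\nu(E_l)/C-p/m$. Some choice of $(J_1,\dots,J_k,\sigma)$ occurs for infinitely many $m$, and it satisfies the required bound on the measures. If it lacked the stated property, there would be $x$ and $j_l\in J_l$ with $\sigma_la_{j_l}^\top x>0$ for all $l$. For large $m$ these strict inequalities would also hold for the nearby points of $Y_l$, which is impossible.
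\end{proof}

Let $\mathcal C_d$ be the class of finite sums $x\mapsto\sum_jw_j\phi_j(a_j^\top x)$ on $\R^d$, where $w_j\ge0$, $\sum_jw_j\le1$, and $\phi_j:\R\to[-1,1]$ is nondecreasing. A \emph{half-space} is a set $\{a^\top x>\beta\}$ or $\{a^\top x\ge\beta\}$, with $a=0$ allowed. Let $\mathcal T_{d,N}$ be the class of functions $-1+(2/m)\sum_{l=1}^m1_{H_l}$, where $m\le N$ and the $H_l$ are half-spaces in $\R^d$. Part (a) below is a known kind of consequence of discrepancy theory; see \citet{MSX} for its use in approximation by neural networks.

\begin{lemma}\label{lem:vc}
There is an integer $N\le Cn^{1-1/(K+3)}$ such that the following statements hold, with constants depending only on $K$.
\begin{description}
\item[(a)] For $d\le K$, every function in $\mathcal C_d$ is uniformly within $n^{-1/2}$ of a function in $\mathcal T_{d,N}$.
\item[(b)] Fix $A>0$, and let $\mathcal S$ be the class of sets
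\begin{equation}\label{eq:S}
S=\Bigl\{f\in\R^K:\ |f|\le A,\ \min_{x\in\R^{k-1}}|\widetilde\Phi(f)-\widetilde\Psi(x)|_\infty\le\eta\Bigr\},
\end{equation}
where $k\in[K]$, $\eta\ge0$, $\widetilde\Phi\in(\mathcal T_{K,N})^k$ and $\widetilde\Psi\in(\mathcal T_{k-1,N})^k$. With probability at least $1-Ce^{-n/C}$,
\[
\sup_{S\in\mathcal S}\bigl|n^{-1}\#\{i:f_i\in S\}-\Prob(f_1\in S)\bigr|\le1/8 .
\]
\end{description}
\end{lemma}

\begin{proof}
(a) We use the following theorem of \citet{MWW}. Suppose that a set system on a finite set has at most $Cm^D$ traces on every subset of size $m$, where $D\ge2$. Then for $0<\epsilon\le1/2$ there is a subset of size at most $C'\epsilon^{-2+2/(D+1)}\log^2(1/\epsilon)$ in which each member of the system has the same relative frequency as in the whole set, up to $\epsilon$. Here $C'$ depends only on $C$ and $D$.

By adding a zero function we may assume that $\sum_jw_j=1$. We have
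\[
\phi_j(a_j^\top x)=-1+\int_{-1}^11\{\phi_j(a_j^\top x)>t\}\,dt,
\]
and each indicator is that of a half-space. Discretize $t$ and approximate the weights by rationals. This approximates the given function, uniformly within $n^{-1/2}/2$, by $-1+(2/m)\sum_{l\le m}1_{H_l}$ for some finite $m$, with repetitions allowed. The sets $\{l:x\in H_l\}$, $x\in\R^d$, satisfy the trace condition with $D=K+1$, because $m'$ hyperplanes in $\R^d$ determine at most $C(m')^d$ faces. Applying the theorem with $\epsilon=n^{-1/2}/4$ leaves at most $Cn^{1-1/(K+2)}\log^2n$ half-spaces.

(b) We bound the number of traces of $\mathcal S$ on $n$ points. A half-space has at most $Cn^{K+1}$ traces, so there are at most $\exp(CN\log n)$ possible lists of values of $\widetilde\Phi$ on these points.

The map $\widetilde\Psi$ enters \eqref{eq:S} only through its range. The range is determined by the numbers of half-spaces, by which of them are open, and by the set of sign vectors taken by the at most $kN$ affine functions that define them. This set of sign vectors is determined by the signs of the minors of the coefficient matrix, augmented by the row of the constant function $1$ \citep[Chapter 3]{OM}. There are at most $CN^k$ minors, and they are polynomials of degree at most $k$ in at most $k^2N$ variables. Any $m$ polynomials of degree at most $k$ in $q$ variables have at most $(Ckm)^q$ sign patterns \citep{PR}. Hence there are at most $\exp(CN\log n)$ ranges. This count follows the method of \citet{GP}.

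Varying $\eta$ contributes a factor of at most $n+1$. The number of traces is thus at most $\exp(CN\log n)=e^{o(n)}$. By the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{DGL}, the failure probability is at most $8e^{-n/2048}$ times this number.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:ME}}

Theorem \ref{thm:main}(a) follows from Lemma \ref{lem:rank}(a), since $\widehat M\in\cM_K$.

For part (b), choose $A$ with $\Prob(|f_1|\le A)\ge7/8$. By absolute continuity there is $v_0>0$ such that every Borel set $S$ with $\Prob(f_1\in S)\ge3/8$ has volume at least $v_0$. We work on the events of Lemma \ref{lem:rank}(a), of Lemma \ref{lem:rank}(c) for the interval $[-LA,LA]$, and of Lemma \ref{lem:vc}(b). Their intersection has the required probability, and the rest of the argument is deterministic. The ball $\{|f|\le A\}$ belongs to $\mathcal S$ (take $\eta=2$), so it contains at least $3n/4$ of the $f_i$.

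Fix $k\in[K]$ with $\theta_k>0$, and fix any $M'\in\cM_{k-1}$, with $M'_{ij}=\phi_j(a_j^\top x_i)$. Put
\[
\delta=\sqrt{\theta_k/p},\qquad\gamma=\|\widehat M-M'\|/\sqrt{np},\qquad\epsilon=n^{-1/2}.
\]
We show that $\delta\le C(\gamma+\epsilon)$.

\medskip\noindent\emph{Step 1: block averages.}
Let the columns of $V$ be the first $k$ left singular vectors of $B$, and let $o_1,\dots,o_k$ be the corresponding right singular vectors. Apply Lemma \ref{lem:blocks} to $V$, and then Lemma \ref{lem:same} to the resulting sets and the vectors $a_j$. This gives sets $J_l$ with $\nu(J_l)\ge1/C$ and a sign vector $\sigma$. Let $h$ be the vector that Lemma \ref{lem:blocks} provides for this $\sigma$.

The vector $g=\sum_{l\le k}(\theta_k/\theta_l)^{1/2}h_lo_l$ satisfies $0<|g|\le C$ and $Bg=\sqrt{\theta_k}\,Vh$. So the unit vector $u=g/|g|$ satisfies
\begin{equation}\label{eq:dir}
\sigma_lb_j^\top u\ge\sqrt{\theta_k}\,|V_j|/C\qquad(j\in J_l).
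\end{equation}
Put $w_j=|V_j|/\sqrt{kp}$, so that $\sum_jw_j\le1$ and $\sum_jw_j^2=1/p$. Define $\Phi\in(\mathcal C_K)^k$ and $\Psi\in(\mathcal C_{k-1})^k$ by
\[
\Phi_l(f)=\sum_{j\in J_l}w_j\widehat\kappa_j(b_j^\top f),\qquad
\Psi_l(x)=\sum_{j\in J_l}w_j\phi_j(a_j^\top x).
\]
Suppose that $t\ge0$ and that both $f$ and $f+tu$ lie in the ball of radius $A$. Lemma \ref{lem:rank}(c), \eqref{eq:dir} and the identity $\sum_{j\in J_l}w_j|V_j|=\nu(J_l)/\sqrt{kp}$ give
\begin{equation}\label{eq:up}
\min_l\sigma_l\{\Phi_l(f+tu)-\Phi_l(f)\}\ge t\delta/C-C\epsilon .
\end{equation}
On the other hand, Lemma \ref{lem:same} applied to $x'-x$, together with the monotonicity of the $\phi_j$, gives
\begin{equation}\label{eq:anti}
\min_l\sigma_l\{\Psi_l(x')-\Psi_l(x)\}\le0\qquad\text{for all }x,x'\in\R^{k-1}.
\end{equation}

\medskip\noindent\emph{Step 2: a set containing half of the factors.}
The vector $(\Phi_l(f_i)-\Psi_l(x_i))_{i\le n}$ is the product of $\widehat M-M'$ with a vector of norm at most $p^{-1/2}$. Therefore
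\[
\frac1n\sum_{i=1}^n|\Phi(f_i)-\Psi(x_i)|^2\le k\gamma^2,
\]
and at least $3n/4$ indices satisfy $|\Phi(f_i)-\Psi(x_i)|_\infty\le2\sqrt k\gamma$. By Lemma \ref{lem:vc}(a), choose $\widetilde\Phi$ and $\widetilde\Psi$ whose coordinates are uniformly within $\epsilon$ of those of $\Phi$ and $\Psi$. The set $S$ in \eqref{eq:S} with $\eta=2\sqrt k\gamma+2\epsilon$ then contains at least $n/2$ of the $f_i$. By Lemma \ref{lem:vc}(b), the factor law gives $S$ mass at least $3/8$. Hence $\operatorname{vol}(S)\ge v_0$.

\medskip\noindent\emph{Step 3: this set is thin.}
Let $f$ and $f+tu$ belong to $S$, with $t\ge0$. Both $\Phi(f)$ and $\Phi(f+tu)$ are within $\eta+2\epsilon$ of the range of $\Psi$ in the maximum norm. By \eqref{eq:up} and \eqref{eq:anti}, $t\delta/C-C\epsilon\le2\eta+4\epsilon$. Every line parallel to $u$ thus meets $S$ in a set of diameter at most $C(\gamma+\epsilon)/\delta$. Fubini's theorem gives
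\[
v_0\le\operatorname{vol}(S)\le(2A)^{K-1}\,C(\gamma+\epsilon)/\delta,
\]
which proves the claim.

\medskip
Multiplying $\delta\le C(\gamma+\epsilon)$ by $\sqrt{np}$ and using Lemma \ref{lem:rank}(a), we obtain
\[
\sqrt{n\theta_k}\le C\bigl(\|\widehat M-M'\|+\sqrt p\bigr)\le C\bigl(\|R-M'\|+11\sqrt{n+p}\bigr).
\]
Squaring and taking the infimum over $M'$ proves Theorem \ref{thm:main}(b). Theorem \ref{thm:ME} follows with $\theta_*=C_0(C_0+100)(2+c)$, because then $\mu_K>100(1+p/n)\ge\mu_{K+1}$ with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:KR}}

Fix $A>0$. It suffices to prove that $\Prob(|f_1|\le A,\ \widehat K_{\KR}\ne K)\to0$, since $A$ is arbitrary. Constants may depend on $A$, and $n$ is taken large. Note that $r\to0$ and $\tau^2\le\theta_K\le L^2p$. Hence every fixed power of $1/r=\log\tau$ is negligible compared with every positive power of $\tau$ or of $n$.

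Put $D=2s-3\in\{K,K+1\}$. For $k\le K$ we regard $u_i$ as a point of $\R^D$ by appending zeros. The Fourier transform of $(1+|u|)e^{-|u|}$ on $\R^D$ is a multiple of $(1+|\omega|^2)^{-s}$. The reproducing kernel Hilbert space $\cH$ of this kernel is therefore the Sobolev space $H^s(\R^D)$, with an equivalent norm \citep[Chapter 10]{We}. The usual formula for kernel ridge regression reads
\begin{equation}\label{eq:ridge}
\|y\|_t^2:=y^\top(G_k+tI)^{-1}y=\min_{g\in\cH}\Bigl\{\|g\|_\cH^2+\frac1t\sum_{i\in\cI}(y_i-g(u_i))^2\Bigr\}.
\end{equation}
We use three standard facts.
\begin{itemize}
\item[(F1)] Since $s>D/2+1$, every $g\in\cH$ is continuously differentiable, and $g$ and its gradient are bounded by $C\|g\|_\cH$.
\item[(F2)] Suppose that the coordinates of $\varphi:\R^D\to\R^K$ have $\cH$-norm at most $C$, and that $F\in C^s(\R^K)$ has derivatives of orders $1,\dots,s$ bounded by $\beta$. Then $\|F\circ\varphi-F(0)\|_\cH\le C'\beta$. This is Moser's composition estimate \citep[Chapter 13, Section 3]{Ta}.
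\item[(F3)] On the unit cube of $\R^d$, the unit ball of $C^s$ has $\epsilon$-entropy at most $C\epsilon^{-d/s}$ in the supremum norm \citep{KT}. The same holds for $H^s$ if $s>d/2$ \citep{BS}.
\end{itemize}

Write the singular value decomposition as $B=\sqrt p\,V\Delta O^\top$, and put $z_i=\Delta O^\top f_i$. The diagonal entries of $\Delta$ lie between $\delta=\sqrt{\theta_K/p}$ and $L$. Assumption \ref{as:smooth} gives $\sqrt p\,|V_j|\le L$. Define
\[
m(z)=p^{-1/2}\bigl(\kappa_j(\sqrt p\,V_j^\top z)\bigr)_{j\in[p]},\qquad m_i=m(z_i)=M_i/\sqrt p .
\]
Then $|m(z)|\le1$ for all $z$.

\medskip\noindent\emph{Step 1: the selected rows.}
Let $\pi$ be the uniform law on $[p]\times[-1,1]$, and let $\Omega_z=\{(j,t):\kappa_j(\sqrt p\,V_j^\top z)>t\}$. Then $|m(z)-m(z')|^2\le4\pi(\Omega_z\triangle\Omega_{z'})$. For fixed $(j,t)$, the condition $(j,t)\in\Omega_z$ defines a half-space in $z$. The sets $\Omega_z$ thus form a class whose Vapnik--Chervonenkis dimension is bounded in terms of $K$. Such a class has $L^1(\pi)$ covering numbers at most $C\epsilon^{-C}$ \citep{Du}. Consequently $\R^K$ has a deterministic Borel partition into $q\le r^{-C}$ cells, each of which has an image under $m$ of diameter at most $r^2/8$.

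Let $\cI_0$ be the set of $i\ge2$ such that $|f_i|\le A$ and $z_i$ lies in the cell of $z_1$. Among the indices with $|f_i|\le A$, at most $rn+q$ lie in cells containing fewer than $rn/q+1$ such indices. By exchangeability,
\[
\Prob(|f_1|\le A,\ \#\cI_0<rn/q)\le r+q/n\to0 .
\]
By Lemma \ref{lem:rank}(b), we may therefore assume that
\[
|f_1|\le A,\quad\#\cI_0\ge\frac{rn}q,\quad\|R-M\|\le\frac{\sqrt p}r,\quad
\max_{i\ne\ell}\Bigl|\frac{R_i^\top R_\ell}p-m_i^\top m_\ell\Bigr|\le\frac{r^2}{100}.
\]
The last bound implies that $\cI_0\subset\cI$.

Call an index \emph{isolated} if no other $z_\ell$ lies in its cell. There are at most $q$ isolated indices, and none is in $\cI_0$. We claim that $|m_i-m_1|\le2r$ for each non-isolated $i\in\cI$. This is clear if $z_i$ lies in the cell of $z_1$. Otherwise choose $\ell\ne i$ in the cell of $z_i$, and choose $\ell'\in\cI_0$. Both indices differ from $1$ and $i$, so the definition of $\cI$ gives
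\[
|m_i-m_1|^2\le|(m_i-m_1)^\top m_\ell|+|(m_i-m_1)^\top m_{\ell'}|+r^2/2\le4r^2 .
\]

Put $a=\alpha(LA+L)$. Assumption \ref{as:slope} gives $|m(z)-m_1|\ge a|z-z_1|$ when $|z-z_1|\le1$. Since the links are monotone, $|m(z)-m_1|$ is nondecreasing along rays from $z_1$. Hence $|z_i-z_1|\le2r/a$ for all non-isolated $i\in\cI$.

\medskip\noindent\emph{Step 2: a nearly flat representation.}
The Jacobian of $m$ at $z_1$ is $\operatorname{diag}\{\kappa_j'(b_j^\top f_1)\}V$. Write it as $US$, where $U$ has orthonormal columns and $S$ is a $K\times K$ matrix with singular values in $[a,C]$. Put $w_i=S(z_i-z_1)/r$ for non-isolated $i\in\cI$, and $w_i=0$ for isolated $i\in\cI$. Then $|w_i|\le C$. Let $\zeta(w)$ be the product of
\[
r^{-1}\{m(z_1+rS^{-1}w)-m_1\}-Uw
\]
with a fixed smooth, compactly supported cutoff that equals one on a ball containing all the $w_i$. Near $z_1$, each coordinate of each partial derivative of $m$ of order at most $s$ is bounded by $Cp^{-1/2}$. By Taylor's formula, $\zeta$ and its partial derivatives up to order $s$ have Euclidean norm at most $Cr$ on all of $\R^K$.

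For $i\in\cI$ we now have $R_i/(r\sqrt p)=m_1/r+Uw_i+\zeta(w_i)+\xi_i$, where
\[
\xi_i=\frac{R_i-M_i}{r\sqrt p}+1\{i\text{ is isolated}\}\,\frac{m_i-m_1}r .
\]
The matrix $\Xi$ with rows $\xi_i$ has norm at most $r^{-2}+2\sqrt q/r\le r\sqrt\tau$. Subtract the averages over $\cI$. This translates the $w_i$ by their mean $\bar w$, subtracts a vector of norm at most $Cr$ from $\zeta$, and does not increase $\|\Xi\|$. Keeping the same names for the translated and centered objects, we obtain
\begin{equation}\label{eq:flat}
x_i=Uw_i+\zeta(w_i)+\xi_i,\qquad|w_i|\le C,\quad\|\zeta\|_{C^s}\le Cr,\quad\|\Xi\|^2\le r^2\tau .
\end{equation}
For $i\in\cI_0$ we have $w_i=w(f_i)$, where $w(f)=S\Delta O^\top(f-f_1)/r-\bar w$.

\medskip\noindent\emph{Step 3: no overestimation.}
We prove by induction that, if the algorithm reaches a stage $k\le K$, then
\begin{equation}\label{eq:ind}
|(I-UU^\top)v_l|\le Cr\qquad(l\le k).
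\end{equation}
There is nothing to prove for $k=0$. Assume \eqref{eq:ind}. Choose orthonormal vectors $v'_{k+1},\dots,v'_K$ in the range of $U$ that are orthogonal to $v_1,\dots,v_k$, and put
\[
W=(v_1,\dots,v_k,v'_{k+1},\dots,v'_K),\qquad\Lambda(w)=W^\top\{Uw+\zeta(w)\}.
\]
Then $\|WW^\top-UU^\top\|\le Cr$, and the singular values of $W^\top U$ lie in $[1/2,1]$. By \eqref{eq:flat} and the contraction principle, $\Lambda$ is a diffeomorphism of $\R^K$. The derivatives of $\Lambda$ and $\Lambda^{-1}$ of orders $1,\dots,s$ are bounded by $C$, as are their values at zero. Moreover,
\begin{equation}\label{eq:coord}
W^\top x_i=\Lambda(w_i)+W^\top\xi_i,\qquad\sum_{i\in\cI}|W^\top\xi_i|^2\le Kr^2\tau .
\end{equation}

We first establish the following implication for every $t\ge\tau$ and every unit vector $v$ with $W^\top v=0$:
\begin{equation}\label{eq:key}
\|Xv'_l\|_t^2\le2\ \text{ for all }k<l\le K\quad\Longrightarrow\quad\|Xv\|_t\le Cr .
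\end{equation}
Define $F(y)=v^\top U\Lambda^{-1}(y)+v^\top\zeta(\Lambda^{-1}(y))$. Since $|U^\top v|\le Cr$, both $F(0)$ and the derivatives of $F$ of orders $1,\dots,s$ are bounded by $Cr$. Also $v^\top x_i=F(\Lambda(w_i))+v^\top\xi_i$.

By \eqref{eq:ridge} and the hypothesis of \eqref{eq:key}, there are functions $g_l$ with $\|g_l\|_\cH^2\le2$ and $\sum_i\{x_i^\top v'_l-g_l(u_i)\}^2\le2t$. For $u\in\R^D$ with coordinates $u^{(1)},\dots,u^{(D)}$, put
\[
g_*(u)=F\bigl(u^{(1)},\dots,u^{(k)},g_{k+1}(u),\dots,g_K(u)\bigr).
\]
The first $k$ coordinates of $W^\top x_i$ are those of $u_i$. The Lipschitz bound on $F$, together with \eqref{eq:flat} and \eqref{eq:coord}, therefore gives
\[
\sum_{i\in\cI}\{v^\top x_i-g_*(u_i)\}^2\le Cr^2t .
\]
Let $C_1$ be a constant bounding all $|\Lambda(w_i)|$. Let $\chi:\R^D\to[0,1]$ be a fixed smooth, compactly supported function that equals one on the ball of radius $C_1+1$. Then $\|\chi g_*\|_\cH\le Cr$. To see this, apply (F2) after multiplying $u^{(1)},\dots,u^{(k)}$ by a second cutoff that equals one on the support of $\chi$.

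If $\chi(u_i)\ne1$, then $|W^\top\xi_i|>1$, and (F1) gives $|g_*(u_i)|\le Cr(1+|u_i|)\le Cr|W^\top\xi_i|$. By \eqref{eq:coord}, the last display thus remains true with $\chi g_*$ in place of $g_*$. Using $\chi g_*$ in \eqref{eq:ridge} proves \eqref{eq:key}.

Suppose now that $k<K$ and that the algorithm does not stop at stage $k$. For the value of $t$ that it selects,
\[
1\le\lambda_1(T_k(t))\le2\lambda_1(T_k(2t))<2 .
\]
The hypothesis of \eqref{eq:key} holds, because $P_kv'_l=v'_l$. For a unit vector $v$ with $W^\top v=0$, the eigenvector equation and the Cauchy--Schwarz inequality give
\[
|v^\top v_{k+1}|\le|v^\top T_k(t)v_{k+1}|\le\|Xv\|_t\,\|Xv_{k+1}\|_t\le Cr .
\]
Thus $|(I-WW^\top)v_{k+1}|\le Cr$, and \eqref{eq:ind} holds for $k+1$. The constant increases at most $K$ times.

If $k=K$, the hypothesis of \eqref{eq:key} is empty and $P_K=I-WW^\top$. Then $\lambda_1(T_K(\tau))\le Cr^2<1$, and the algorithm stops. Hence $\widehat K_{\KR}\le K$.

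\medskip\noindent\emph{Step 4: no underestimation.}
Suppose that the algorithm stops at a stage $k<K$, and take $W$ and $\Lambda$ as in Step 3. Then $\|Xv'_K\|_\tau<1$. By \eqref{eq:ridge} there is $g$ with $\|g\|_\cH\le1$ and $\sum_i\{x_i^\top v'_K-g(u_i)\}^2\le\tau$. Define
\begin{equation}\label{eq:phi}
\phi(f)=\Lambda_K(w(f))-g\bigl(\Lambda_1(w(f)),\dots,\Lambda_k(w(f)),0,\dots,0\bigr).
\end{equation}
By (F1) and \eqref{eq:coord}, $\sum_{i\in\cI_0}\phi(f_i)^2\le C\tau$. Put $\eta=\{C\tau q/(rn)\}^{1/2}$, with a sufficiently large $C$. Markov's inequality and the bound on $\#\cI_0$ give
\begin{equation}\label{eq:many}
\frac1n\#\{i:\ |f_i|\le A,\ |\phi(f_i)|\le\eta\}\ge\frac r{2q}.
\end{equation}

Let $e_K$ be the last coordinate vector of $\R^K$. The derivative of $\Lambda$ along $(W^\top U)^{-1}e_K$ is $e_K+O(r)$ everywhere. Since $k<K$ and $g$ has bounded gradient, the right side of \eqref{eq:phi}, viewed as a function of $w$, has derivative at least $1/2$ along this vector. The vector has norm at most $2$, and the linear part of $w(\cdot)$ has least singular value at least $a\delta/r$. Hence there is a unit vector $\omega\in\R^K$ such that
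\begin{equation}\label{eq:slope}
\omega^\top\nabla\phi(f)\ge\delta\qquad\text{for all }f,
\end{equation}
where we used $a/(4r)\ge1$.

We show that \eqref{eq:many} and \eqref{eq:slope} are incompatible with probability tending to one. Let $\mathcal F_n$ be the deterministic class of functions of the form \eqref{eq:phi}, with any $k<K$, that satisfy the following conditions:
\begin{itemize}
\item $w$ is affine, with coefficients bounded by $C/r$;
\item $\Lambda(0)$ and the derivatives of $\Lambda$ of orders $1,\dots,s$ are bounded by $C$;
\item $\|g\|_\cH\le1$, and \eqref{eq:slope} holds for some unit vector $\omega$.
\end{itemize}
When $|f|\le A$, the arguments of $\Lambda$ and $g$ lie in balls of radius $C/r$, which are covered by $r^{-C}$ unit cubes. Both $\Lambda$ and $g$ are $C$-Lipschitz. We may therefore approximate $w$, $\Lambda$ and $g$ separately. By (F3), $\mathcal F_n$ has an $n^{-1/2}$-net in the supremum norm on $\{|f|\le A\}$, consisting of members of $\mathcal F_n$, whose cardinality has logarithm at most
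\[
r^{-C}n^{D/(2s)}=r^{-C}n^{D/(D+3)}.
\]

For each member $\psi$ of the net, \eqref{eq:slope}, Fubini's theorem and the bounded density give
\[
\Prob(|f_1|\le A,\ |\psi(f_1)|\le2\eta)\le C\eta/\delta\le r^{-C}\sqrt{\tau/\theta_K}\le r^{-C}\tau^{-1/2}.
\]
By Hoeffding's inequality, the corresponding empirical frequency exceeds this probability by more than $n^{-1/(D+3)}$ with probability at most $\exp\{-2n^{(D+1)/(D+3)}\}$. Take a union bound over the net, and note that $\eta\ge n^{-1/2}$. With probability tending to one, the left side of \eqref{eq:many} is then at most
\[
r^{-C}\tau^{-1/2}+n^{-1/(D+3)}=o(r/q),
\]
simultaneously for all $\phi\in\mathcal F_n$. This contradicts \eqref{eq:many} and completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:fail}}

Consider $y_{ij}=b_jf_i+e_{ij}$ with standard normal errors and one of two factor laws. The first is $N(0,1)$, and the second is the equal mixture of $N(0,1/2)$ and $N(0,3/2)$. Both have variance one. The quantity $\Upsilon=\E f^6-(\E f^4)^2$ equals $6$ for the first and $195/16$ for the second.

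A variable with loading $b$ has link $\kappa_b(t)=\E\operatorname{erf}\{(t-bf)/2\}$. Put $Z_b=\sqrt3\,\kappa_b(bf)$. By conditional independence, the Spearman correlation of two distinct variables with loadings $b$ and $b'$ is $\E Z_bZ_{b'}$. The function $\kappa_b$ is odd, and its fifth derivative is bounded uniformly in $b$. Since $\operatorname{erf}(t/2)=\pi^{-1/2}(t-t^3/12)+O(|t|^5)$, as $b\downarrow0$ we have $\kappa_b'(0)\to\pi^{-1/2}$ and
\[
Z_b=\sqrt3\,\kappa_b'(0)\,b\,\bigl\{f-b^2f^3/12+o(b^2)\bigr\}\qquad\text{in }L^2 .
\]

For small $\epsilon>0$ and each of the two laws, choose $b$ and $b'$ by continuity so that $\E Z_b^2=\epsilon^2$ and $\E Z_{b'}^2=4\epsilon^2$, with $b^2\sim\pi\epsilon^2/3$ and $b'^2\sim4\pi\epsilon^2/3$. The component of $f^3$ orthogonal to $f$ has squared norm $\Upsilon$. The angle between $Z_b$ and $Z_{b'}$ in $L^2$ is therefore
\[
\vartheta=\{1+o(1)\}\,\pi\sqrt\Upsilon\,\epsilon^2/12 .
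\]
Fix $\epsilon$ so small that the angles for the two laws satisfy $0<\vartheta_1<\vartheta_2<\pi/2$.

Split the variables into two groups whose sizes differ by at most one. The one-factor model uses the mixture law, with its loadings $b$ and $b'$ on the two groups. Its Spearman correlations are $\epsilon^2$ and $4\epsilon^2$ within the groups, and $2\epsilon^2\cos\vartheta_2$ between them.

The two-factor model uses standard normal factors and the loadings $(b,0)$ and $b'(\cos\varphi,\sin\varphi)$, where $b$ and $b'$ are now the values chosen for the normal law. Its within-group correlations are again $\epsilon^2$ and $4\epsilon^2$. Its between-group correlation is continuous in $\varphi$, equals $2\epsilon^2\cos\vartheta_1$ at $\varphi=0$, and vanishes at $\varphi=\pi/2$. It thus equals $2\epsilon^2\cos\vartheta_2$ for some $\varphi\in(0,\pi/2)$. For this $\varphi$ the two population Spearman matrices coincide, and all strengths have order $p$.

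In the one-factor model, $M$ has two distinct columns, each repeated about $p/2$ times. Their Gram matrix divided by $n$ converges to a positive definite matrix, because $0<\vartheta_2<\pi/2$. By Lemma \ref{lem:rank}(b), $\lambda_1$ and $\lambda_2$ have order $p$ with probability tending to one, while $\lambda_3=O_P(1)$. Finally,
\[
d_1\ge\lambda_1^{-2},\qquad d_2\le(\lambda_2-\lambda_3)^{-2},\qquad d_3\ge\lambda_3^{-2}.
\]
Hence $d_2/d_1=O_P(1)$ and $d_3/d_2\to\infty$ in probability, so that $\Prob(\widehat K_{\SR}=1)\to0$. \qed

\end{document}
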